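# Sequence Labelling SVMs of Unbounded Markov Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that large-margin sequence labellers with time-invariant pairwise label interactions need not pay for inference exponentially in their Markov order $k$. When the kernel weights do not increase with the lag, we decode $T$ tokens in time $T^{1+o(1)}\exp(\tilde O(R^2))$ for every $k$, where $R$ is a radius-margin ratio. The output is the exact maximizer whenever that maximizer has the prescribed Hamming margin, and is nearly optimal on all other inputs. One-pass training with this decoder keeps the regret bound of exact inference, up to a factor arbitrarily close to one. For arbitrary lags of bounded total weight, we reduce the cost per token from $\exp(\Theta(k))$ to $\exp(O(k^{1-a}))$ with $a>0$. Under the Exponential Time Hypothesis, the exponent 2 of the first result is optimal. Under the same hypothesis, the second result fails without time invariance, and fails for every $\ell_p$ bound with $p>1$.

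## 1 Introduction

A sequence labeller maps *tokens* $(x^1\dots x^T)$ to *labels* $(y^1\dots y^T)$ by maximizing a score. In a model of order $k$, each label interacts with its $k$ predecessors, in the same way at every position. With $q$ labels, the Viterbi algorithm finds the maximizer in time proportional to $Tq^{k+1}$.

Bordes, Usunier and Bottou [1] describe the resulting dilemma. *Exact inference* can be trained in one pass with a regret bound, but its cost confines their experiments to $k=1$. *Greedy inference* accommodates $k=10$, which clearly improves their handwriting results. However, it can miss the maximizer, and they point out that its regret bound assumes correct previous labels, which are unavailable at test time. Arbitrary approximate decoders are not a safe substitute, since they can make learning fail [2].

*Faster dynamic programs* exist for models with few patterns of consecutive labels [3,4]. They do not cover the kernel of [1], where one feature at lag $s$ stands for $q^{s-1}$ such patterns. The accelerations of [5] apply to pairwise features, but remain exponential in the order.

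*Approximation schemes* are known for dense interactions [6,7], for graphs that split into small pieces [8], and for graphs with few large eigenvalues [9]. A chain can mix short, sparse and dense interactions over all scales, and then belongs to none of these classes. The closest results concern interactions spread evenly over $k$ lags. Cutting such a chain into windows and applying [6,7] gives a small additive error per token, with a cost exponential in about $R^3$ in our notation. An additive error gives neither the exact maximizer nor a finite mistake bound. Subexponential algorithms are also known for unique games [10] and for sparsest cut on abelian Cayley graphs of low degree [11]. They do not handle general label interactions.

In this paper, we exploit two properties that the Viterbi algorithm ignores: the interactions are time invariant, and their norm is bounded. We obtain:

- an almost linear time decoder for any order, provided the interactions fade with the lag in a weak average sense (Theorem 1);
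- a decoder subexponential in the order for arbitrary interactions of bounded total weight (Theorem 2);
- lower bounds on the cost and on the assumptions (Theorem 3);
- a one-pass regret bound at any order, for predictions made from the tokens alone (Theorem 4).

Both decoders are exact under the margin condition that structured SVMs are trained to satisfy. The idea that a pronounced optimum can be found exactly is due to Bilu and Linial [12]. Our results concern worst-case complexity. The constants are large, and we report no experiments.

## 2 Representation and Inference

Bold letters denote sequences, $\Delta$ is the Hamming distance, and $e(y)\in\mathbb R^q$ is the indicator vector of label $y$. Norms are Euclidean or Frobenius unless stated otherwise. Running times count real arithmetic operations and evaluations of elementary functions. We assume $T\ge3$ and $k<T$.

Once the tokens are fixed, the score has the form

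$$
F(\mathbf y)=\sum_{t=1}^T h_t(y^t)+\sum_{s=1}^k\sum_{t>s}A_s(y^{t-s},y^t). \tag{1}
$$

The functions $h_t$ carry the tokens and are arbitrary. The matrices $A_s\in\mathbb R^{q\times q}$ have arbitrary signs. We set $A_s=0$ for $s>k$.

### 2.1 Size of the Interactions

We use two norms,

$$
B=\sum_{j\ge0}\Big(2^j\sum_{2^j\le s<2^{j+1}}\|A_s\|^2\Big)^{1/2},
\qquad B_1=\sum_s\|A_s\|\le B .
$$

The first is a discrete version of a norm of Beurling [13].

Both are controlled by the SVM regularizer. Given weights $c_1,\dots,c_k>0$, let the features of position $t$ be $x^t\otimes e(y^t)$ and the blocks $\sqrt{c_s}\,e(y^{t-s})\otimes e(y^t)$. Let $\Phi(\mathbf x,\mathbf y)$ be their sum over $t$. Then $\langle w,\Phi(\mathbf x,\mathbf y)\rangle$ has the form (1) with $A_s=\sqrt{c_s}\,w_s$. The kernel of [1] is the case $c_s=1$, with its start-symbol terms absorbed in $h_t$. We write $\sigma=\sum_s c_s$ for the squared radius of the transition features.

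**Proposition 1.** *We have $B_1\le\sqrt\sigma\,\|w\|$. If the weights $c_s$ are nonincreasing, then $B\le\sqrt{2\sigma}\,\|w\|$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, term $j$ of $B$ is at most $(2^jc_{2^j})^{1/2}$ times the norm of the corresponding blocks of $w$. Apply Cauchy–Schwarz and $\sum_j2^jc_{2^j}\le2\sigma$. ∎

In particular, $B\le\sqrt2\,\sigma$ whenever $\|A_s\|\le c_s$ for a nonincreasing sequence $c$.

### 2.2 Anchored Inference

Our decoders receive a reference labelling $\bar{\mathbf y}$, called the *anchor*. We say that $\hat{\mathbf y}$ is *$\varepsilon$-optimal around $\bar{\mathbf y}$* when

$$
\forall\mathbf y\qquad F(\hat{\mathbf y})\ge F(\mathbf y)-\varepsilon\,\Delta(\mathbf y,\bar{\mathbf y}). \tag{2}
$$

For any anchor, this implies $F(\hat{\mathbf y})\ge\max F-\varepsilon T$. The guarantee improves as the anchor approaches a maximizer.

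**Theorem 1.** *Let $R=2+qB/\varepsilon$. A deterministic algorithm achieves (2) in time*

$$
T\,q^{O(1)}(R\log T)^{O(R^2\log^3R)}\;\le\;q^{O(1)}\,T^{1+o(1)}\exp\big(O(R^2\log^4R)\big).
$$

*The implied constants are absolute. In particular, they do not depend on $k$.*

The next result makes no assumption on where the large interactions lie.

**Theorem 2.** *Let $R_1=2+qB_1/\varepsilon$. A randomized algorithm achieves (2) with probability at least $3/4$ in time*

$$
T\exp\big(O(k^{1-a})\big),\qquad a=\frac{a_0}{R_1^2\log R_1},
$$

*where $a_0>0$ is absolute and the implied constant depends only on $q$ and $R_1$. If $\sum_s\|A_s\|^p\le1$ for some $0<p<1$, the time becomes $Tk^{O(1)}$, up to a factor depending only on $p$, $q$ and $\varepsilon$.*

Repeating the algorithm and keeping the best score reduces the failure probability geometrically.

### 2.3 Exact Inference

The structured hinge loss of a labelling $\mathbf y^*$ at margin $\gamma$ is

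$$
\xi_\gamma(\mathbf y^*)=\max_{\mathbf y}\big[F(\mathbf y)+\gamma\Delta(\mathbf y,\mathbf y^*)-F(\mathbf y^*)\big]\ge0 .
$$

We say that $\mathbf y^*$ *has margin $\gamma$* when this loss vanishes. Start from any $\hat{\mathbf y}_0$, and let $\hat{\mathbf y}_{j+1}$ be $\varepsilon$-optimal around $\hat{\mathbf y}_j$.

**Proposition 2.** *For every $\mathbf y^*$ and every $\gamma>\varepsilon$,*

$$
\Delta(\hat{\mathbf y}_j,\mathbf y^*)\le\frac{\xi_\gamma(\mathbf y^*)}{\gamma-\varepsilon}+\Big(\frac\varepsilon\gamma\Big)^jT .
$$

*Hence a maximizer with margin $2\varepsilon$ is found exactly after $\lfloor\log_2T\rfloor+1$ calls.*

*Proof.* Write $\Delta_j$ for the left side. The definition of $\xi_\gamma$ and (2) give

$$
\gamma\Delta_{j+1}\le\xi_\gamma(\mathbf y^*)+F(\mathbf y^*)-F(\hat{\mathbf y}_{j+1})\le\xi_\gamma(\mathbf y^*)+\varepsilon\Delta_j .
$$

Iterate from $\Delta_0\le T$. The last claim follows because $\Delta_j$ is an integer. ∎

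### 2.4 Comparison

Consider interactions of size $\|A_s\|\approx1/(s\log k)$. Truncating them with a small total error $\varepsilon$ leaves an order $k^{1-O(\varepsilon)}$, and the Viterbi algorithm is exponential in that quantity. Here $B=O(1)$, so Theorem 1 gives almost linear time.

The following theorem limits further improvements. It uses the Exponential Time Hypothesis (ETH), in its randomized version for randomized algorithms.

**Theorem 3.** *Assume ETH. There is a constant $q$ such that, for every $\kappa>0$, a labelling of score at least $\max F-\varepsilon T$ cannot be found*

1. *in time $T^{O(1)}\exp(O(R^{2-\kappa}))$;*
2. *in time $T^{O(1)}\exp(O(k^{1-\kappa}))$, even in each of the following cases:*
   - *(a) $R_1=O(\log^4k)$;*
   - *(b) $\varepsilon=1$ and $\sum_s\|A_s\|^p\le1$, for any fixed $p>1$;*
   - *(c) the interactions may depend on $t$, their total norm at each position is $O(1)$, and $\varepsilon$ is a small constant.*

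Case (a) shows that $B$ cannot be replaced by $B_1$ in Theorem 1. Cases (b) and (c) show that Theorem 2 needs both of its assumptions.

## 3 Training

This section applies anchored inference to one-pass learning. Let $\ell_i(w)$ be the loss $\xi_1(\mathbf y_i)$ for the score $\langle w,\Phi(\mathbf x_i,\cdot)\rangle$. Let $\rho$ bound $\|\Phi(\mathbf x_i,\mathbf y_i)-\Phi(\mathbf x_i,\mathbf y)\|^2$ for all $i$ and $\mathbf y$.

Fix $C,U>0$ and $0<\varepsilon\le1/4$, and start from $w_1=0$. For each example, with $F=\langle w_i,\Phi(\mathbf x_i,\cdot)\rangle$, we perform three steps.

1. Predict $\hat{\mathbf y}_i$ using $\lceil\log_3(T/\varepsilon)\rceil$ iterations of section 2.3.
2. Receive $\mathbf y_i$. Compute $\tilde{\mathbf y}$, $\varepsilon$-optimal around $\mathbf y_i$ for the score $F+\Delta(\cdot,\mathbf y_i)$. Set
$$D_i=\Phi(\mathbf x_i,\mathbf y_i)-\Phi(\mathbf x_i,\tilde{\mathbf y}),\qquad v_i=\Delta(\tilde{\mathbf y},\mathbf y_i)-\langle w_i,D_i\rangle .$$
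3. Let $\tau_i$ maximize $2\tau v_i-\tau^2\|D_i\|^2$ over $[0,C]$. Obtain $w_{i+1}$ by projecting $w_i+\tau_iD_i$ on the ball of radius $U$.

Apart from the projection, step 3 is the passive-aggressive update [14], called ProcessNew in [1]. For nonincreasing kernel weights, Proposition 1 shows that every call has $R\le2+q\sqrt{2\sigma}\,U/\varepsilon$. For other weights, Theorem 2 applies.

**Theorem 4.** *Assume that all calls satisfy (2). For every sequence of $n$ examples and every $\|w\|\le U$,*

$$
\frac{1-3\varepsilon}{n}\sum_{i=1}^n\Delta(\hat{\mathbf y}_i,\mathbf y_i)\le\frac1n\sum_{i=1}^n\ell_i(w)+\frac{\|w\|^2}{2nC}+\frac{\rho C}2 .
$$

*If all $\ell_i(w)$ vanish and $C\ge1/\rho$, at most $\rho\|w\|^2/(1-3\varepsilon)^2$ labels are ever mispredicted.*

*Proof.* By (2), $v_i\ge\xi_{1-\varepsilon}(\mathbf y_i)\ge0$. Write $\Delta_i=\Delta(\hat{\mathbf y}_i,\mathbf y_i)$. Proposition 2 gives $\Delta_i\le v_i/(1-2\varepsilon)+\varepsilon$. Since $\Delta_i$ is an integer, this implies $(1-3\varepsilon)\Delta_i\le v_i$.

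We also have $\langle w-w_i,D_i\rangle\ge v_i-\ell_i(w)$, and the projection does not increase the distance to $w$. By the choice of $\tau_i$, for every $\tau\in[0,C]$,

$$
\|w_i-w\|^2-\|w_{i+1}-w\|^2\ge2\tau v_i-\tau^2\rho-2C\ell_i(w).
$$

Summing with $\tau=C$ proves the first claim. For the second, take $\tau=(1-3\varepsilon)/\rho$ when $\Delta_i\ge1$, and $\tau=0$ otherwise. The right side is then at least $(1-3\varepsilon)^2\Delta_i/\rho$. ∎

**Interpretation.** The two regret terms are those of [1, Theorem 1]. The left side counts the errors of predictions that never see the true previous labels. The cost of inference is governed by the radius-margin quantity $\sigma U^2$, and depends on the order only through it.

## 4 Inference Independent of the Order

This section proves Theorem 1. We first replace the interactions by a few damped exponentials. We then maximize the new score by a recursion on intervals.

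### 4.1 Building Blocks

Represent $\mathbf y$ by its difference with the anchor, $\delta^t=e(y^t)-e(\bar y^t)$, and write $|\delta|=\Delta(\mathbf y,\bar{\mathbf y})=\|\delta\|^2/2$. Expanding (1) gives

$$
G(\delta):=F(\mathbf y)-F(\bar{\mathbf y})=\sum_tg_t(y^t)+Q_A(\delta),\qquad Q_A(\delta)=\sum_{s\ge1}\sum_{t>s}\langle\delta^{t-s},A_s\delta^t\rangle, \tag{3}
$$

where $g_t(\bar y^t)=0$. All the $g_t$ are computed with $O(q^2)$ fast convolutions.

The *symbol* of a summable sequence $(a_s)_{s\ge1}$ is $\hat a(\theta)=\sum_sa_se^{\mathrm is\theta}$. Convolution by $a$ has operator norm at most $\sup|\hat a|$. Suppose that each of the $q^2$ entries of $A-\tilde A$ has a symbol bounded by $\eta$. The associated block matrix then has operator norm at most $q\eta$, so

$$
|Q_A(\delta)-Q_{\tilde A}(\delta)|\le2q\eta\,|\delta| . \tag{4}
$$

We need the rounding argument of Beck and Fiala [15].

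**Lemma 1.** *Let the columns of a real matrix $M$ have $\ell_1$ norm at most $H$. Each coordinate of a vector $x$ can be rounded up or down to an integer so that every coordinate of $Mx$ changes by at most $H$.*

*Proof.* Call a variable *free* if it is not an integer. Call a row *active* if its absolute entries on free variables sum to more than $H$. While free variables remain, they outnumber the active rows. We can therefore move them, preserving the active rows, until one reaches an integer. A row changes only after becoming inactive, and then by at most $H$. ∎

Each move needs at most one more variable than there are rows. The time is thus linear in the number of columns and polynomial in the number of rows.

### 4.2 Compressing the Interactions

The next lemma belongs to the theory of rational approximation (see [16]). We give a constructive proof whose number of terms does not depend on $k$.

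**Lemma 2.** *Let $a_1,\dots,a_k$ be real, let $b_j^2=2^j\sum_{2^j\le s<2^{j+1}}a_s^2$, and let $\beta=\sum_jb_j$. For every $\eta>0$ there is a sequence $\tilde a_s=\sum_{i=1}^rm_iz_i^s$, with complex $m_i$ and $0<|z_i|<1$, such that the symbol of $a-\tilde a$ is bounded by $\eta$ and*

$$
r=O\big((\beta/\eta)^2\log^3(2+\beta/\eta)\big).
$$

*It can be computed in time $k$ times a polynomial in $\beta/\eta$ and $\log k$.*

*Proof.* If $\beta\le\eta$, take $\tilde a=0$, since $\sum|a_s|\le\beta$. Otherwise, by rescaling, it suffices to treat $\beta\ge1$ and to reach error $O(1)$ with $O(\beta^2L^3)$ terms, where $L=\lceil\log\beta\rceil+2$.

*Expansion.* Fix $j$ with $b_j>0$, and set $n=2^j$ and $P=Ln$. Let $f$ be the $P$-periodic sequence equal to $a_se^{s/n}$ on $[n,2n)$ and to zero on the rest of $[0,P)$. The sequence $e^{-s/n}f(s)$ consists of block $j$ of $a$, followed by copies scaled by $e^{-L},e^{-2L},\dots$ These copies have total $\ell_1$ norm at most $b_j/\beta$.

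The discrete Fourier transform and Parseval's identity give

$$
e^{-s/n}f(s)=\sum_{l=0}^{P-1}\alpha_l\psi_l(s),\qquad \sum_l|\alpha_l|^2\le\frac{e^4b_j^2}{L},
$$

where $\psi_l(s)=z_l^s/n$ and $z_l=\exp(-1/n+2\pi\mathrm il/P)$. The symbol

$$
\hat\psi_l(\theta)=\frac1n\cdot\frac{z_le^{\mathrm i\theta}}{1-z_le^{\mathrm i\theta}}
$$

travels once around a circle contained in the unit disc. Its total variation is therefore at most $2\pi$. Its modulus is $O(1/(1+nx))$, where $x$ is the distance from $\theta+2\pi l/P$ to $2\pi\mathbb Z$.

*Thresholding.* Discard the terms with $|\alpha_l|<b_j/(\beta L^2)$. For fixed $\theta$, order the terms by increasing $x$. The $i$-th one has $|\hat\psi_l(\theta)|=O(L/(L+i))$. Use the threshold on the first $I=\lceil L\beta^2\rceil$ terms and Cauchy–Schwarz on the others. The discarded terms contribute

$$
O\Big(\frac{b_j}{\beta L^2}\,L\log(1+I/L)+\frac{b_j}{\sqrt L}\,\frac L{\sqrt I}\Big)=O(b_j/\beta).
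$$

The moduli of the remaining coefficients sum to at most $e^4b_j\beta L$.

Summing over $j$, we have approximated $\hat a$ within $O(1)$ by a function $\sum_i\lambda_i\varphi_i$. Each $\varphi_i$ is a symbol $\hat\psi_l$ multiplied by a phase, each $\lambda_i$ is positive, and $\sum_i\lambda_i=O(\beta^2L)$. The number of terms may still grow with $k$.

*Rounding.* Split $[0,2\pi]$ into $2^\nu=O(\beta^2L)$ consecutive arcs, possibly empty, such that $\sum_i\lambda_i\operatorname{Var}(\varphi_i)\le1$ on each arc. Note that $\nu=O(L)$. Associate with $\varphi_i$ a column containing:

- the number 1, and the real and imaginary parts of $\varphi_i(0)$;
- the variation of $\varphi_i$ on each arc;
- the real and imaginary parts of its increment over each dyadic union of arcs.

Each of the $\nu+1$ dyadic levels contributes at most $4\pi$ to the $\ell_1$ norm of the column. This norm is thus at most some $H=O(L)$.

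Apply Lemma 1 to $HL\lambda$. We obtain nonnegative multiples $\tilde\lambda_i$ of $1/(HL)$ that reproduce every weighted row sum within $1/L$. By the first row, at most $HL(1+\sum_i\lambda_i)=O(\beta^2L^3)$ of them are nonzero.

Consider the error $\sum_i(\lambda_i-\tilde\lambda_i)\varphi_i$. At the start of an arc, it equals its value at zero plus at most $\nu$ dyadic increments, so it is $O((\nu+1)/L)=O(1)$. Its variation inside an arc is at most $2+1/L$. The error is therefore $O(1)$ everywhere.

There are $O(Lk)$ initial terms, obtained by fast Fourier transforms. Variations are lengths of circular arcs, and $|\varphi_i'|=O(k)$. Bisection therefore finds each endpoint, with a weighted variation between $1/2$ and $1$ on all arcs but the last, in $O(L+\log k)$ steps. Together with Lemma 1, this gives the stated time. ∎

Apply Lemma 2 to each entry $(A_s(u,v))_s$ with $\eta=\varepsilon/(8q)$, and let $\tilde A$ collect the real parts. Taking real parts does not increase the symbol error. Minkowski's inequality gives $\sum_{u,v}\beta_{uv}^2\le B^2$, so the total number of exponentials is at most some $r=O(R^2\log^3R)$.

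Define

$$
\tilde G(\delta)=\sum_tg_t(y^t)+Q_{\tilde A}(\delta)-\frac\varepsilon4|\delta| .
$$

Inequality (4) shows that

$$
G(\delta)-\frac\varepsilon2|\delta|\le\tilde G(\delta)\le G(\delta). \tag{5}
$$

The block matrix of $Q_{\tilde A}$ has operator norm at most $B_1+q\eta\le\varepsilon R$.

### 4.3 Recursion on Intervals

We now combine nested interval summaries, as in the fast multipole method [17], with a trimmed dynamic program. Arrange the positions in a balanced binary tree of intervals, of height $J=\lceil\log_2T\rceil$. Let $\tilde G_I$ collect the terms of $\tilde G$ internal to an interval $I$.

For each exponential $z$ used in an entry $(u,v)$, take the real and imaginary parts of the sequences $t\mapsto z^{-t}e(u)$ and $t\mapsto z^te(v)$. Let $\Pi_I$ be the orthogonal projection on the span of their restrictions to $I$. Its rank is at most $4r$.

Let $I$ have children $I_1$ and $I_2$, and write $\delta=\delta_1\oplus\delta_2$. We use two properties.

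- The spans are nested, so $\Pi_I\delta=\Pi_I(\Pi_{I_1}\delta_1\oplus\Pi_{I_2}\delta_2)$.
- Since $z^{t-t'}=z^tz^{-t'}$, the cross term $\tilde G_I(\delta)-\tilde G_{I_1}(\delta_1)-\tilde G_{I_2}(\delta_2)$ is a bilinear form in $\Pi_{I_1}\delta_1$ and $\Pi_{I_2}\delta_2$. Its norm is at most $\varepsilon R$.

Set $\omega=1/(8RJ^2)$. The *signature* of a nonzero $\delta$ on $I$ has two parts. The first is the integer $i$ such that $(1+\omega)^i\le|\delta|<(1+\omega)^{i+1}$. The second is the cell containing $\Pi_I\delta$ in a cubic grid whose cells have diameter $\omega(1+\omega)^{i/2}$. The zero vector has its own signature.

Each leaf stores its $q$ labellings. Each internal node forms all concatenations of the labellings stored by its children, and keeps one with largest $\tilde G_I$ for each signature.

**Lemma 3.** *Let $I$ have height at most $j\le J$. For every labelling $\delta$ of $I$, the node stores a labelling $\delta'$ with*

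$$
|\delta'|\le(1+\omega)^j|\delta|,\qquad
\|\Pi_I(\delta-\delta')\|\le j\omega\|\delta\|,\qquad
\tilde G_I(\delta')\ge\tilde G_I(\delta)-2\varepsilon R\omega j^2\|\delta\|^2 .
$$

*Proof.* Leaves are immediate. Otherwise, let $\delta_1'$ and $\delta_2'$ be given by induction. Let $\delta''=\delta_1'\oplus\delta_2'$, and let $\delta'$ be the stored labelling with the signature of $\delta''$.

The first inequality follows from $|\delta'|\le(1+\omega)|\delta''|$. Since $(1+\omega)^J\le2$, we also have $|\delta''|\le2|\delta|$ and $\|\delta_1'\|\le\sqrt2\|\delta_1\|$.

The errors of the two children are orthogonal, so nestedness gives $\|\Pi_I(\delta-\delta'')\|\le(j-1)\omega\|\delta\|$. Equality of signatures gives $\|\Pi_I(\delta''-\delta')\|\le\omega|\delta''|^{1/2}\le\omega\|\delta\|$. This proves the second inequality.

Replacing $\delta$ by $\delta''$ changes the cross term by at most

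$$
\varepsilon R\,(j-1)\omega\,(1+\sqrt2)\|\delta_1\|\|\delta_2\|\le2\varepsilon R\omega(j-1)\|\delta\|^2 .
$$

The two children lose at most $2\varepsilon R\omega(j-1)^2\|\delta\|^2$ together, and $\tilde G_I(\delta')\ge\tilde G_I(\delta'')$. This proves the third inequality. ∎

*Proof of Theorem 1.* Return the stored root labelling $\hat\delta$ with largest $\tilde G$. By Lemma 3 and (5), every $\delta$ satisfies

$$
G(\hat\delta)\ge\tilde G(\hat\delta)\ge\tilde G(\delta)-\frac\varepsilon2|\delta|\ge G(\delta)-\varepsilon|\delta|,
$$

which is (2).

Since $\|\Pi_I\delta\|\le2(1+\omega)^{i/2}$, the number of signatures at a node is

$$
O(\omega^{-1}\log T)\cdot O(\sqrt r/\omega)^{4r}=(R\log T)^{O(r)}.
$$

A labelling is stored as its value, its weight $|\delta|$, the coordinates of $\Pi_I\delta$, and two pointers. A concatenation then costs $O(r^2)$. Gram–Schmidt orthogonalization gives all bases, changes of basis and bilinear forms in time $T\log T\,(qr)^{O(1)}$. This proves the first time bound.

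For the second, let $r'=O(r)$ be the exponent. Comparing $r'$ with $\sqrt{\log T}$ gives $(\log T)^{r'}\le r'^{\,2r'}+\exp(\sqrt{\log T}\log\log T)$. ∎

## 5 Inference with Arbitrary Lags

This section proves Theorem 2. Lags with many additive relations let us cut the chain into small pieces. Lags with few relations yield a matrix of low approximate rank. We split any interaction into one part of each kind.

The proof only uses $B_1$ as a positive upper bound on $\sum_s\|A_s\|$. We set

$$
\mu(s)=\|A_s\|/B_1,\qquad \eta=\frac1{100R_1},\qquad K=\lceil\eta^{-4}\rceil,\qquad m=\max\Big\{1,\Big\lfloor\frac{\log k}{4\log(4eK)}\Big\rfloor\Big\}.
$$

### 5.1 Splitting the Lags

A set of integers is *dissociated* when its subsets have distinct sums. We use a decomposition in the manner of Bourgain [18].

Starting from $\mu$, and as long as the support contains a dissociated set of size $m$, subtract the largest possible multiple of the indicator of that set. Each step shrinks the support, and exhaustive search takes time $\exp(O(\log^2k))$. We obtain $\mu=\mu'+\mu''$, where

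- the support of $\mu'$ contains no dissociated set of size $m$;
- $\mu''$ is a combination, of total weight at most one, of uniform distributions on dissociated sets of size $m$.

Split $A_s=A_s'+A_s''$ in the proportions $\mu'(s):\mu''(s)$.

### 5.2 Small Pieces

The following proof combines the support argument of Eisenbrand and Shmonin [19] with the passage from return probabilities to small non-expanding sets used in [10].

**Lemma 4.** *One can compute, in time polynomial in $Kmk$, a nonempty set of integers $E\subset[-Kmk,Kmk]$ such that*

$$
|E|\le4(4eK)^{2m},\qquad\sum_s\mu'(s)\,|E\,\triangle\,(E+s)|\le\eta|E| .
$$

*Proof.* We may assume that $\mu'$ is nonzero and normalize its mass to one.

We first count the subset sums of a list $S_1,\dots,S_t$ from its support, with $t\ge m$. Represent each sum as $\sum x_iS_i$ with $x\in\mathbb N^t$, minimizing first $\sum x_i$ and then the lexicographic order. Then $\sum x_i\le t$.

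If $x$ had at least $m$ nonzero coordinates, two distinct subsets $I,I'$ of its support would have equal sums. Both vectors $x\pm(\mathbf 1_I-\mathbf 1_{I'})$ would be representations, and one of them would precede $x$. The number of subset sums is therefore at most $\binom tm\binom{t+m}m\le(2et/m)^{2m}$.

Now consider the random walk with steps $(b-b')S$, where $b,b'$ are fair bits and $S\sim\mu'$, all independent. Let $u_t$ be its probability of being at zero after $t$ steps. Given the $S_i$, this is the probability that two independent random subset sums coincide. Hence $u_t\ge(2et/m)^{-2m}$. Moreover,

$$
u_t=\int_0^{2\pi}\chi(\theta)^t\,\frac{d\theta}{2\pi},\qquad\chi(\theta)=\sum_s\mu'(s)\frac{1+\cos s\theta}2\in[0,1].
$$

Let $f$ be the distribution of the walk after $t=Km$ steps, and let $f_s$ be its shift by $s$. Parseval's identity gives $\|f\|^2=u_{2t}$. Jensen's inequality gives $u_{2t+1}\ge u_{2t}^{1+1/(2t)}$. Therefore

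$$
\sum_s\mu'(s)\|f-f_s\|^2=4(u_{2t}-u_{2t+1})\le\frac{4\log(4eK)}K\|f\|^2\le\frac{\eta^2}8\|f\|^2 .
$$

Let $g=\max(f-u_{2t}/4,0)$. Its support has at most $4/u_{2t}\le4(4eK)^{2m}$ points. Since $g^2\ge f^2-u_{2t}f/2$, we have $\|g\|^2\ge\|f\|^2/2$. Using $\|g-g_s\|\le\|f-f_s\|$ and Cauchy–Schwarz,

$$
\sum_s\mu'(s)\|g^2-g_s^2\|_1\le2\|g\|\sum_s\mu'(s)\|g-g_s\|\le\eta\|g\|^2 .
$$

Both ends of this inequality are integrals over the level sets of $g^2$. One nonempty level set therefore satisfies the claim. ∎

Cut the positions into *windows* of length $n=\lceil k/\eta\rceil$, with a uniformly random offset. A pair at lag $s\le k$ is separated with probability at most $\eta$.

In each window, order at random the translates of $E$ that meet it. Assign each position to the first translate covering it. This defines *pieces* of size at most $|E|=O(\sqrt k)$. Two positions of a window at lag $s$ are separated only if the first translate covering either of them does not cover both. This has probability at most $|E\triangle(E+s)|/|E|$.

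### 5.3 Low Rank

Rudin's inequality [20; 21, Lemma 4.33] provides an absolute constant $C_0$ with the following property. For a dissociated set $D$ and $d\ge2$, the normalized $L^d$ norm of $\sum_{s\in D}\alpha_se^{\mathrm is\theta}$ is at most $C_0\sqrt d\,(\sum|\alpha_s|^2)^{1/2}$. By the triangle inequality, the symbol $\phi$ of each entry of $A''$ satisfies

$$
\|\phi\|_d\le C_0B_1\sqrt{d/m}.
$$

Let $d$ be the largest even integer not exceeding $m\eta^2/(eC_0)^2$, and suppose $d\ge2$. On a window, this entry acts as an $n\times n$ Toeplitz matrix. It is a submatrix of a circulant matrix of size $n'=n+dk$, whose singular values are $|\phi(2\pi l/n')|$. Their $d$-th powers sum to $n'\|\phi\|_d^d$, because $|\phi|^d$ is a trigonometric polynomial of degree less than $n'$.

Passing to a submatrix does not increase singular values. The number of those exceeding $\eta B_1$ is thus at most

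$$
r_0=(n+dk)e^{-d}.
$$

This bound also holds when $d=0$. Our choices give $d\ge2a\log k-O(1)$ for a suitable absolute $a_0\le1/2$. Hence $r_0=O(k^{1-2a}\log 2k)$.

Keep only these singular values, and round the entries of their singular vectors to multiples of $n^{-3}$. Rounding changes the matrix by at most $n\cdot3B_1n^{-5/2}\le\eta B_1$ in operator norm. The total error is at most $2\eta B_1$ for each entry $(u,v)$. The two boundary windows use submatrices.

### 5.4 Combining Both Parts

*Proof of Theorem 2.* In (3), delete the terms joining two windows, and the terms of $A'$ joining two pieces. Let $\pi_t$ be twice the total norm of the matrices in the deleted terms that end at position $t$. The deletions change $G(\delta)$ by at most $\sum_{t:\delta^t\ne0}\pi_t$, and section 5.2 gives $\mathbb E\pi_t\le4\eta B_1$.

Next replace $A''$ in each window by the low-rank matrices of section 5.3. As in (4), this changes the value by at most $4q\eta B_1|\delta|$. Finally subtract

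$$
\sum_{t:\delta^t\ne0}(\pi_t+4q\eta B_1),
$$

and call the result $\tilde G$. Then $\tilde G\le G$ everywhere, and for each fixed $\delta$,

$$
\mathbb E\big[G(\delta)-\tilde G(\delta)\big]\le16q\eta B_1|\delta|\le\frac\varepsilon4|\delta| .
$$

Apply Markov's inequality to a maximizer of $G(\delta)-\varepsilon|\delta|$. With probability at least $3/4$, we have $\max\tilde G\ge\max_\delta[G(\delta)-\varepsilon|\delta|]$. Any maximizer of $\tilde G$ then satisfies (2).

It remains to maximize $\tilde G$ exactly. The windows are independent. Within a window, the pieces interact only through at most $2q^2r_0$ inner products with rounded singular vectors, each taking $n^{O(1)}$ values. Process the pieces in turn, enumerating the labellings of each. For every vector of partial inner products, keep the labelling with the best sum of the other terms. Add the low-rank term at the end. The cost per window is

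$$
q^{O(\sqrt k)}\,n^{O(1+q^2r_0)}=\exp(O(k^{1-a})).
$$

Suppose now that $\sum_s\|A_s\|^p\le1$ with $p<1$, so that we may take $B_1=1$. Outside the $m-1$ largest matrices, the total norm is at most $m^{-(1-p)/p}$. Choose instead a constant $m$ making this at most $\eta$. Let $A'$ consist of these $m-1$ matrices and delete all other terms. Then $\mathbb E\pi_t\le6\eta$, no low-rank part is needed, and the same error bound holds. Lemma 4 still applies, and gives pieces of constant size that are optimized separately. ∎

## 6 Lower Bounds

This section proves Theorem 3. We use three known results.

- Under ETH, 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [22].
- Such a formula reduces in polynomial time to a graph of binary constraints with $N\log^{O(1)}N$ edges, bounded degree and a fixed set of values. All constraints can be met if the formula is satisfiable. Otherwise every assignment violates a constant fraction of them [23].
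- Any permutation of $\{0,\dots,2^\ell-1\}$ can be routed, in polynomial time, through $\Lambda=2\ell$ bijective stages. Stage $j$ moves each item by $0$ or $\pm2^{b_j}$, where $b_j<\ell$ depends only on $j$ [24].

**Construction.** Let $M=2^\ell$ be the least power of two that is at least the number of half-edges. We use layers $j=0,\dots,\Lambda$ of $M$ consecutive positions each. Layer $j$ starts after position $4Mo_j$, where $o_j=2\Lambda j^2+j$. The differences $o_i-o_j$ with $i>j$ are distinct: the residue modulo $2\Lambda$ determines $i-j$, and the value then determines $i+j$. The length is $T=\Theta(M\ell^3)$, and we take $k=T-1$.

The first layer lists the half-edges grouped by vertex. The last layer lists them grouped by edge. Dummy items fill the remaining places, and we route the first order to the second.

A label is either *idle*, or a triple made of a value, a move in $\{-1,0,1\}$ and a binary relation on values. The number of labels is constant. Each position of a layer is prescribed a move and a relation.

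- Its move is the direction in which the routing brings its item, or 0 in the first layer.
- Its relation is equality if it lies in the first layer and its left neighbour belongs to the same vertex. It is the edge constraint if it holds the second half of an edge in the last layer. Otherwise the relation allows all pairs.

We set $h_t=-M$ for the labels that do not follow this prescription, including the idle label, and $h_t=0$ for the others. Outside the layers, $h_t=0$.

All interactions involving an idle label vanish. At lag 1, the score is $-1$ when the two values violate the relation of the right label. For each stage $j$ and each move $\zeta$, we use the lag

$$
4M(o_{j+1}-o_j)+\zeta2^{b_j}.
$$

At this lag, the score is $-1$ when the right label has move $\zeta$ and the two values differ. All other entries are zero. Because the differences of the $o_j$ are distinct, the only layer positions joined by this lag belong to layers $j$ and $j+1$. These terms thus ask each item to keep its value along its route.

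**Analysis.** If the formula is satisfiable, the score 0 is reached by routing a satisfying assignment and leaving the other positions idle.

Otherwise, consider a labelling that follows the prescriptions. Give each vertex the value of its first half-edge in layer 0. An edge can only be violated if a penalty occurs in the equality chain of one of its endpoints, on one of its two routes, or in its own relation. Since degrees are bounded, each penalty accounts for $O(1)$ edges. The score is therefore at most $-cM$ for a constant $0<c\le1$. All terms are nonpositive, so this bound also holds when a prescription is broken.

An additive error $\varepsilon T$ with $\varepsilon=cM/(2T)=\Theta(\ell^{-3})$ thus decides the formula. There are $O(\ell)$ nonzero matrices, each of norm $O(1)$. Hence $R_1=O(\ell^4)$, and Proposition 1 gives $B^2=O(k\ell)$. Both $k$ and $R^2$ are at most $N\log^{O(1)}N$. This proves parts 1 and 2(a).

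For part 2(b), replace each position by $D$ copies followed by $D$ filler positions. Give each copy the token scores $\lambda h_t$, and each filler zero. Put the matrix $\lambda A_s/D$ at all lags $2Ds+u$ with $|u|<D$.

Leaving the fillers idle is optimal. The new score is then $\lambda D$ times the expected old score when one copy of each position is chosen independently at random. The optimum is therefore multiplied by $\lambda D$. With $\lambda=3T/(cM)=O(\ell^3)$, the gap exceeds the new length $2DT$. The sum of the $p$-th powers of the norms is $O(\ell\lambda^pD^{1-p})$, which is at most 1 for some $D=\ell^{O_p(1)}$. The order remains at most $N\log^{O_p(1)}N$.

For part 2(c), use the vertices of the constraint graph as positions, and give each violated edge the score $-1$. ∎

## 7 Conclusion

For time-invariant pairwise models, the cost of inference is governed by the size of the interactions relative to the margin. With nonincreasing kernel weights it is almost linear in the length at every order, and its dependence on the radius-margin ratio is essentially optimal under ETH. Such models can be trained in one pass with the regret terms previously associated with Viterbi decoding.

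With arbitrary lags and an $\ell_p$ bound, the cost in the order is polynomial for $p<1$, at most $\exp(O(k^{1-a}))$ for $p=1$, and, under ETH, $\exp(k^{1-o(1)})$ for $p>1$. We have not determined whether the case $p=1$ admits a polynomial algorithm.
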